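# Weighted Intersection of Regular and Frame Matroids in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an exact algorithm for maximum weight matroid intersection on two classical families of linear matroids. The first is the regular matroids. The second is the frame matroids, meaning here the matroids of matrices, over any field, with at most two nonzero entries per column. Let $n$ be the number of elements, and let the weights be integers bounded by $W$. Almost-linear running times were recently obtained for packing spanning trees and arborescences. For the two larger families we know of no earlier almost-linear bound, even without weights.

Our algorithm is deterministic. It runs in $n^{1+o(1)}\log(2W)$ time when each matroid is a regular matroid supplied with its Seymour decomposition, a frame matroid supplied with its matrix, or the dual of such a frame matroid. If instead both matroids are given by frame matrices plus factored matrices of rank $t$, or are duals of such matroids, an additional $\tilde O(nt^4)$ time suffices. Field operations have unit cost.

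## 1 Introduction

We study fast *exact* algorithms for matroid intersection. Let $\mathcal M_1$ and $\mathcal M_2$ be matroids on a ground set $\mathcal N$ of $n$ elements, with rank at most $k$, and let $w:\mathcal N\to\{0,\dots,W\}$. The *weighted matroid intersection problem* asks for the heaviest set that is independent in both. A matroid is *regular* if it is represented by a totally unimodular matrix. A *frame matrix* has at most two nonzero entries in each column, and a *frame matroid* is the matroid of its columns. Regular matroids underlie integral flow problems, and frame matroids underlie flows with gains. Both families contain the graphic matroids.

Edmonds [Edm70] showed that weighted matroid intersection is tractable, and Frank [Fra81] gave an algorithm based on splitting the weights. Chekuri and Quanrud [CQ16] combined weight splitting, scaling and truncated searches to obtain a fast $(1-\epsilon)$-approximation. They suggested that such ideas might also speed up algorithms for specific matroids. For fixed $\epsilon$, nearly linear query bounds are now known [BT24, DG26, HK26, Ter26].

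Exact algorithms are slower. Ene and Nguyen [EN26] use $\tilde O(nk\log W)$ independence queries. For linear matroids, the unweighted problem takes $O(nk^{\omega-1})$ randomized time [Har09]; see [GX96, arX26c] for scaling algorithms. For graphic matroids the classical bound is $\tilde O(n\sqrt k\log W)$ [GS85, GX89]. Blikstad *et al.* [BMNT23] obtained $\tilde O(n\sqrt k)$ time for the unweighted problem with a dynamic rank oracle, and noted that no reduction of such problems to network flow was apparent.

Minimum cost flow can now be solved in almost-linear time [CKL+22, BCK+23], which raises the question of how far into matroid intersection that bound extends. Our main result is the following.

**Theorem 1.1.** *Suppose each of $\mathcal M_1$ and $\mathcal M_2$ is one of the following:*

*(a) a regular matroid, given by a decomposition tree of size $O(n)$ (Section 3.3);*

*(b) a frame matroid over any field, given by its matrix;*

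*(c) the dual of a matroid given as in (b).*

*Then a maximum weight common independent set can be computed deterministically in $n^{1+o(1)}\log(2W)$ time.*

Throughout, field operations and arithmetic on $O(\log(nW))$-bit integers have unit cost. Every regular matroid has a decomposition tree [Sey80], and one can be found in polynomial time [Tru90]. The time to find it is not included in Theorem 1.1.

Two nonzeros per column is a natural boundary. The matroid of any matrix with $m$ nonzeros is a minor of the matroid of a matrix with $O(m+n)$ columns and three nonzeros per column. We can, however, allow a dense part of low rank.

**Theorem 1.2.** *Suppose each of $\mathcal M_1$ and $\mathcal M_2$, or its dual, is given by a matrix $F+PQ$, where $F$ is a frame matrix with $O(n)$ rows, $P$ has $t$ columns and $Q$ has $t$ rows. Then a maximum weight common independent set can be computed deterministically in $n^{1+o(1)}\log(2W)+\tilde O(nt^4)$ time.*

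Low-rank perturbations of frame matroids and their duals are the basic highly connected classes in the structure theory announced by Geelen, Gerards and Whittle for minor-closed classes over prime fields [GGW15]. We use that theory only as motivation. Our results do not cover arbitrary sums of many perturbed pieces.

### 1.1 Main techniques and related work

Disjoint paths in an exchange graph need not describe compatible exchanges. For example, an all-ones exchange matrix contains a large matching but permits only one exchange at a time. We write the exchange matrix as a sum of rank-one terms, so that every submatrix meets at most $\operatorname{polylog}(n)$ terms per unit of its rank. Giving each term one unit of capacity yields a sparse network that overstates the possible exchanges by only a polylogarithmic factor.

The main structural work is to find such sums. Frame matroids have cancellation around cycles with gains. In regular matroids, the effect of an exchange can travel through arbitrarily many 3-sums. There we use the exclusion of the Fano matroid to keep the losses from compounding.

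A flow in the network may be an invalid exchange. We use it only to locate a small set of elements on which real progress is possible, and we recurse on that minor. A long cycle is cut into pieces at a small cost, in the spirit of the truncated searches of [CQ16]. The few resulting defects are repaired one at a time, as in the scaling algorithms of Gabow and Tarjan [GT89].

The closest earlier work concerns graphs. Arkhipov and Kolmogorov [AK24] use maximum flow to pack forests. Two recent papers give almost-linear algorithms for constructive arboricity [arX26a] and for minimum cost tree and arborescence packing [arX26b]. The former reduces recoloring to minimum cost flow. The latter works with intersections of unions of graphic matroids and partition matroids. We claim no priority for the graphic case. Our contribution is the treatment of regular, frame and perturbed frame matroids. Objectives on pairs of bases, like ours, appear in [LPT22].

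### 1.2 Paper organization

Section 2 collects standard tools. Section 3 constructs the rank-one expansions. Section 4 presents the scaling algorithm and proves Theorems 1.1 and 1.2.

## 2 Preliminaries

### 2.1 Exchange matrices

Let $B$ be a base of a linear matroid $\mathcal M$ with rank function $r$. The *exchange matrix* $A$ has rows $B$ and columns $\mathcal N\setminus B$, and column $e$ gives the coordinates of $e$ in the base $B$. The set $(B\setminus X)\cup Y$ is a base iff $A[X,Y]$ is square and nonsingular. Moreover,

$$r(S)-|B\cap S|=\operatorname{rank}A[B\setminus S,\;S\setminus B]. \tag{2.1}$$

The transpose of $A$ is an exchange matrix for the dual matroid at the base $\mathcal N\setminus B$.

For $Z\subseteq\mathcal N$, let $\mathcal M[B,Z]$ be the minor obtained by contracting $B\setminus Z$ and restricting to $Z$. Its bases correspond to the bases of $\mathcal M$ that agree with $B$ outside $Z$.

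**Lemma 2.1** ([Edm70]). *If $x\ge0$ and $x(S)\le\min\{r_1(S),r_2(S)\}$ for all $S$, then $x$ is a convex combination of common independent sets.*

### 2.2 Minimum cost flow

**Lemma 2.2** ([BCK+23, Theorem 1.1]). *In a graph with $m$ arcs, integral capacities and demands bounded by $U$, and integral costs bounded by $C$ in absolute value, a minimum cost flow can be computed deterministically in $m^{1+o(1)}\log U\log C$ time.*

The flow can be taken to be integral [BCK+23, Lemma 4.1]. Optimal node potentials take one more call. In the residual graph, drop the capacities, add a root with free arcs to all nodes, and send one unit to each node. Every arc that carries flow lies on a shortest path, so a graph search recovers the distances.

### 2.3 Weight splittings

A *pair* $\sigma=(B_1,B_2)$ consists of a base of each matroid. An *objective* is given by integer *weights* $w_1,w_2$ and integer *penalties* $c_1,c_2\ge0$. For any two subsets of $\mathcal N$, its value is

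$$\Phi(R_1,R_2)=w_1(R_1)+w_2(R_2)-c_1(R_1\setminus R_2)-c_2(R_2\setminus R_1).$$

Equivalently,

$$\Phi(R_1,R_2)=(w_1-c_1)(R_1)+(w_2-c_2)(R_2)+(c_1+c_2)(R_1\cap R_2). \tag{2.2}$$

Taking $w_1=c_1=w$ and $w_2=c_2=0$ gives $\Phi(\sigma)=w(B_1\cap B_2)$. It therefore suffices to maximize $\Phi$ over pairs.

A *shift* by an integer vector $h$ with $-c_1\le h\le c_2$ replaces the four vectors by $(w_1+h,\,w_2-h,\,c_1+h,\,c_2-h)$. By (2.2), this does not change $\Phi$. The *gap* of a pair is

$$\operatorname{gap}(\sigma)=\max_{B_1'}w_1(B_1')+\max_{B_2'}w_2(B_2')-\Phi(\sigma),$$

where the maxima are over bases. The gap depends on the shift, and it is an upper bound on $\max\Phi-\Phi(\sigma)$. A shift *certifies* $\sigma$ if it makes the gap zero. This means that each $B_i$ is a maximum $w_i$-weight base and no penalty is paid, which is Frank's optimality condition in the present notation.

We write $\operatorname{dist}((R_1,R_2),\sigma)=|R_1\triangle B_1|+|R_2\triangle B_2|$. Up to an additive constant, subtracting $\operatorname{dist}(\cdot,\sigma)$ from an objective changes each weight by $\pm1$.

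## 3 A sparse expansion of the exchange matrix

An *expansion* of a matrix $A$ is a list of rank-one matrices, called *terms*, whose sum is $A$. Each term is stored as two sparse vectors. For $\alpha\ge1$, the expansion is *$\alpha$-faithful* if, for all row sets $X$ and column sets $Y$, at most $\alpha\operatorname{rank}A[X,Y]$ terms are nonzero on $X\times Y$.

In such an expansion, each row or column meets at most $\alpha$ terms, and every term vanishes wherever $A$ does. We call a family of implicitly described matrices *tame* if polylogarithmically faithful expansions can be computed in nearly linear time. The goal of this section is the following.

**Theorem 3.1.** *Let $\mathcal M$ be given as in Theorem 1.1. In $\tilde O(n)$ time one can compute each of the following:*

*(i) a base;*

*(ii) a $\operatorname{polylog}(n)$-faithful expansion of the exchange matrix at any given base $B$;*

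*(iii) for any given $B$ and $Z$, a description of $\mathcal M[B,Z]$ of the same kind and of size $O(|Z|)$.*

We begin with some rules that are immediate from the definition.

**Lemma 3.2.** *(a) Faithfulness is preserved by taking submatrices, transposing, scaling or duplicating rows and columns, and adding zero rows and columns.*

*(b) Suppose $A=\sum_jA_j$, each $A_j$ has an $\alpha$-faithful expansion, and*

$$\sum_j\operatorname{rank}A_j[X,Y]\le\beta\operatorname{rank}A[X,Y]\quad\text{for all }X,Y.$$

*Then the union of these expansions is $\alpha\beta$-faithful.*

Rule (b) applies to a partition of $A$ into $\beta$ submatrices. It applies to a direct sum with $\beta=1$. A rank-one matrix is its own 1-faithful expansion. A binary matrix of rank two has a 3-faithful expansion, obtained by grouping equal columns.

**Lemma 3.3.** *If a square matrix $C$ has zero diagonal and an $\alpha$-faithful expansion, then $\operatorname{rank}C\le4\alpha\operatorname{rank}(C+I)$.*

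*Proof.* There are at least $\operatorname{rank}C$ terms, and each has a nonzero entry off the diagonal. Let $X$ be a uniformly random set of indices and $Y$ its complement. Each term is nonzero on $X\times Y$ with probability at least $1/4$. Hence $\operatorname{rank}C[X,Y]\ge\operatorname{rank}(C)/(4\alpha)$ for some $X$. Finally, $C[X,Y]=(C+I)[X,Y]$. ∎

Let $J_m$ be the $m\times m$ all-ones matrix. Lemma 3.3 shows that $J_m-I$ requires $\alpha\ge(m-1)/4$. This is the obstruction that we must exclude for regular matroids. It does occur in rank-one perturbations of frame matrices, so Theorem 1.2 will need a separate argument.

### 3.1 Chains

A *chain* is a matrix whose rows and columns are divided into a sequence of blocks, with the entries outside the diagonal blocks described as follows.

- Between two consecutive blocks there is a rightward and a leftward *state space*. Their dimensions sum to at most two. The spaces at the two ends of the chain are zero.
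- Each block has two linear maps, which carry states across it in the two directions.
- Each column emits a state in each direction, and each row has a linear functional on each of the two incoming spaces.

An entry is obtained by carrying the column's state to the row's block and applying the row's functional. A block is *opaque* if one of its two maps is zero.

**Lemma 3.4.** *A chain with tame diagonal blocks is tame in either of the following cases.*

*(a) Every block is opaque, and either the field is $\mathbb F_2$ or all state spaces have dimension at most one.*

*(b) The field is $\mathbb F_2$, and no submatrix is $J_4-I$.*

*Proof.* (a) The matrix $A$ is the sum of its diagonal blocks and, for each dyadic interval of blocks, the two corner submatrices between the halves of that interval. A corner factors through a state space, so it is tame.

Consider a family of intervals with at least one block between any two. An opaque block that separates the family makes the submatrix on the family block triangular. By induction, on any $X\times Y$, the ranks of the intervals' diagonal submatrices sum to at most $\operatorname{rank}A[X,Y]$. Apply this to the odd intervals and to the even intervals of each dyadic level. Lemma 3.2(b) then applies with logarithmic $\beta$.

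(b) First consider a run of non-opaque blocks. Its state spaces have dimension one, and its maps are identities. Classify the rows by their two functionals and the columns by their two states. This partitions the run's matrix into 16 submatrices. In each of them, the entries below the diagonal blocks have a common value, and so do the entries above.

If one of these two values is zero, case (a) applies. If both are one, then at most three diagonal blocks contain a zero, since four would give $J_4-I$. The submatrix then splits into a constant number of all-ones matrices and submatrices of diagonal blocks.

The exceptional blocks can be found from their $\alpha$-faithful expansions. An all-ones block meets at most $\alpha$ terms, and Gaussian elimination tests whether $\alpha$ terms sum to the all-ones matrix in nearly linear time. Thus runs are tame.

Now merge each maximal run with the opaque block that follows it. The merged diagonal block consists of two tame matrices and two corners of rank at most two, so it is tame. Every block is now opaque, and case (a) applies. ∎

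A *ray matrix* has the nodes of a rooted forest as its rows. Each of its columns is zero or the indicator of a path from a node to its root.

**Lemma 3.5.** *Ray matrices are tame.*

*Proof.* Take a heavy path decomposition [ST83]. Partition the rows into logarithmically many classes by the number of light edges above them. Within a class, each column meets at most one heavy path, and meets it in a prefix. The class is therefore a direct sum of matrices obtained from triangular all-ones matrices by Lemma 3.2(a). These are covered by Lemma 3.4(a). ∎

### 3.2 Frame matroids

We view the rows of a frame matrix as vertices. A column with two nonzeros is an edge, and a column with one nonzero is a half-edge. Let $\mathbf 1_u$ be the unit vector of vertex $u$.

Extend $B$ by half-edges to a nonsingular square matrix. This only adds zero rows to $A$. Since the determinant is nonzero, each vertex can be assigned a distinct incident element of $B$, its *out-edge*. The vertex is the *tail* of that element. The *walk* from $u$ follows out-edges until it ends in a half-edge or completes a cycle. For $X\subseteq B$, let $x(u)$ be the first element of $X$ on this walk, if there is one.

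**Lemma 3.6.** *Modulo the span of $B\setminus X$, the unit vectors of the tails of the elements of $X$ form a basis. The vector $\mathbf 1_u$ is a nonzero multiple of the basis vector of $x(u)$, and is zero if $x(u)$ is undefined.*

*Consequently, as $u$ ranges over the endpoints of the nonzero columns of $A[X,Y]$, the element $x(u)$ takes at most $2\operatorname{rank}A[X,Y]$ values.*

*Proof.* Contracting an edge makes the unit vectors of its ends proportional. A complete walk has as many elements as vertices, and its elements are independent, so it spans the unit vectors of its vertices. This proves the claims about $\mathbf 1_u$. The $|X|$ tails thus span the quotient, which has dimension $|X|$.

In this basis, a nonzero column with endpoints $u,v$ is supported on exactly those of $x(u),x(v)$ that are defined. A maximal independent set of columns covers every coordinate that any column touches, and each column covers at most two. ∎

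*Proof of Theorem 3.1 for frame matroids and their duals.* To find a base, take a spanning forest, and in each component add one element outside the span of its tree if there is one. The span of a tree is a hyperplane whose normal vector is found by one traversal. This gives (i). Lemma 3.6 with $X=B\cap Z$ gives (iii). Dual matroids follow by complementing the base and transposing. It remains to prove (ii).

Let $z_u$ be the coordinate vector of $\mathbf 1_u$ in the base $B$. It is supported on the walk from $u$, and each column of $A$ has the form $az_u+bz_v$. Number the edges of each cycle of $B$ consecutively, and *mark* the last one.

Cancellation at a vertex fixes the ratio between the coefficients of the edges entering and leaving it. Hence there is one scaling of the rows under which every $z_u$ is a linear combination of at most three indicator vectors, the *rays of $u$*:

- the part of the walk that is not on a cycle;
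- the suffix of the cycle that starts where the walk enters it;
- the complementary prefix of the cycle.

Each kind of ray forms a ray matrix. Moreover, if a ray of $u$ is nonzero on $X$, then its restriction to $X$ is determined by its kind and by $x(u)$.

Call a column *simple* if it is a linear combination of rays of its endpoints, each contained in the support of the column. The submatrix of simple columns is a sum of six scaled ray matrices, one for each endpoint and kind. A column that vanishes on $X$ contributes nothing to these six matrices on $X$. By Lemma 3.6, each of them has at most twice the rank of their sum on every $X\times Y$. Lemmas 3.2(b) and 3.5 show that the simple columns form a tame matrix.

A column is certainly simple if its support contains the walks from its endpoints. Otherwise some element $f$ of the walk from an endpoint $u$ has coefficient zero. Lemma 3.6 with $X=\{f\}$ shows that the walk from the other endpoint $v$ also reaches the tail of $f$, and that the two contributions cancel where the walks merge. The support is then a path from $u$ to $v$.

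If this path contains a marked edge, it consists of the non-cycle rays of $u$ and $v$, the suffix ray of one, and the prefix ray of the other. The column is constant on each of these, so it is again simple.

The remaining columns are supported on paths in the forest of unmarked edges. Take a centroid decomposition of this forest, and assign each column to the first centroid on its path. The columns of one level form a direct sum over the subtrees of that level.

Within a subtree, delete the centroid's row from the frame matrix. The subtree becomes a base, and the coordinates of the assigned columns do not change. The two walks of each such column are now disjoint, so the column is simple. There are $O(\log n)$ levels, and Lemma 3.2(b) completes the proof. ∎

### 3.3 Regular matroids

A *decomposition tree* has a binary matroid $\mathcal M_v$, called a *piece*, at each node $v$. A piece is a graphic or cographic matroid given by its graph, or a regular matroid given by a binary matrix with at most six rows. Each tree edge identifies a *port* in its two pieces. A port is empty, a single non-loop element, or a triangle.

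Gluing the binary representations along the ports gives a matroid $\widehat{\mathcal M}$, which is regular [Bry75]. The tree describes the restriction of $\widehat{\mathcal M}$ to a designated set $\mathcal N$. Each element is assigned to one *home* node whose piece contains it. The size of the tree is its number of nodes plus the total size of its pieces. Seymour's theorem [Sey80] gives such a description of every regular matroid; see [DK14] for its tree form.

For each tree edge, the spans of the two sides intersect exactly in the span $\Pi$ of the port. This space has dimension at most two, and its nonzero vectors are the port elements.

**Local bases.** Root the tree. Extend $B$ to a base of $\widehat{\mathcal M}$, which again only adds zero rows to $A$. For adjacent nodes $u,v$, let $L_{uv}$ be the subspace of $\Pi$ that lies in the span of the base elements on $u$'s side.

If a vector on $v$'s side is written in the base, then its component on $u$'s side lies in both spans, and hence in $L_{uv}$. We call this component its *state* at the edge. In particular, $\Pi=L_{uv}\oplus L_{vu}$. It also follows that the base elements at home in $v$, together with bases of $L_{uv}$ for all neighbors $u$, form a base of $\mathcal M_v$. We call it a *local base*.

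These objects can be computed in two passes.

1. Going up, at a node $v$ with parent $p$, collect the home elements of $B$ and bases of $L_{uv}$ for the children $u$. Extend $B$ by a base of $\mathcal M_v$ modulo these elements and the parent port. Then read off $L_{vp}$.
2. Going down, $L_{pv}$ completes the local base at $v$. For each child $u$, the space $L_{vu}$ consists of the port vectors with zero coordinates on $L_{uv}$.

Each piece needs a constant number of spanning forest or bridge computations. An entry of a local exchange matrix can then be read by ancestor tests.

The two corners of $A$ across a tree edge have total rank at most $\dim\Pi\le2$. So for any submatrix $A'$, with diagonal parts $A_1'$ and $A_2'$ on the two sides of the edge,

$$\operatorname{rank}A_1'+\operatorname{rank}A_2'\le\operatorname{rank}A'+2. \tag{3.1}$$

By a *subtree* we mean a node together with all of its descendants. To *erase* a subtree is to set to zero the entries of $A$ whose row and column both have their homes in it.

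**Lemma 3.7.** *(a) After erasing any disjoint subtrees, the matrix has no submatrix $J_4-I$.*

*(b) Let $S_v$ be the part of $A$ within the subtree of $v$, with the subtrees of the children erased. Any submatrix of $S_v$ is tame, given the states of its columns and the functionals of its rows at the children's ports.*

*Proof.* Erasing a subtree replaces each of its columns by that column's state at the edge above the subtree. The state is zero or an element of $\widehat{\mathcal M}$. A submatrix $J_4-I$ would therefore give a minor $[I\mid J_4-I]$ of $\widehat{\mathcal M}$. Deleting one row exhibits the Fano matroid, which is not regular. This proves (a).

For (b), every nonzero column is now an element of $\mathcal M_v$. A row at home in $v$ is a coordinate functional of the local base. A row below a child $u$ vanishes on all of the local base except its part in $L_{uv}$. It is therefore zero, a coordinate functional, or the sum of two coordinate functionals.

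In the last case the port is a triangle $\{a,b,c\}$ with $a,b$ in the local base. The sum becomes the coordinate of $a$ when $b$ is replaced by $c$, and this replacement can be made at all such ports at once.

Thus the rows split into two classes. Apart from unit columns, each class comes from an exchange matrix of $\mathcal M_v$ by Lemma 3.2(a). The unit columns form a direct sum of rank-one matrices. The exchange matrices of a piece are tame by Section 3.2, or because they have at most six rows. ∎

Let $\alpha_0=\operatorname{polylog}(n)$ bound the faithfulness in Lemma 3.7(b). The next lemma holds for subtrees at arbitrary depths, and this is what prevents losses from accumulating down the tree.

**Lemma 3.8.** *Let $A_1,A_2,\dots$ be the diagonal submatrices of $A$ on disjoint subtrees. For all $X,Y$,*

$$\sum_i\operatorname{rank}A_i[X,Y]=O(\alpha_0)\operatorname{rank}A[X,Y].$$

*Proof.* Let $p$ of the matrices $A_i[X,Y]$ be nonzero. By (3.1), the left side is at most $\operatorname{rank}A[X,Y]+2p$. It remains to bound $p$, and we may assume $p\ge1$.

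Choose one nonzero entry from each of these $p$ matrices, and place a *mark* at the root of its subtree. Any set of marks selects a square submatrix of $A[X,Y]$ with unit diagonal. Call its rank the rank of the set. We make two observations.

First, 25 marks have rank at least four. Otherwise their submatrix has at most eight distinct columns, so four columns are equal. Those four marks select $J_4$. Erasing their subtrees gives $J_4-I$, contradicting Lemma 3.7(a).

Second, $q$ marks in distinct child subtrees of one node $v$ have rank at least $q/(4\alpha_0+1)$. Their submatrix is $C+I$, where $C$ is a submatrix of $S_v$. By Lemma 3.3,

$$q\le\operatorname{rank}(C+I)+\operatorname{rank}C\le(4\alpha_0+1)\operatorname{rank}(C+I).$$

Now process the tree from the leaves up. Whenever the part remaining at and below a node contains at least 25 marks, cut it off as a *region*. Fewer than 25 marks are left over. Suppose there are $g$ regions, and region $j$ has $p_j$ marks, of rank $\rho_j\ge4$.

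The top node of a region is unmarked, because the marked subtrees are disjoint. Each of its children contributes fewer than 25 marks to the region. The second observation therefore gives $\rho_j\ge p_j/(25(4\alpha_0+1))$. Applying (3.1) once for each region, we obtain

$$\operatorname{rank}A[X,Y]\ \ge\ \sum_j\rho_j-2g\ \ge\ \frac12\sum_j\rho_j\ \ge\ \frac{p-25}{50(4\alpha_0+1)}.$$

Since $\operatorname{rank}A[X,Y]\ge1$, the claim follows. ∎

*Proof of Theorem 3.1 for regular matroids.* For (i), go up the tree. At each node, greedily choose home elements modulo the port vectors already spanned from below.

For (ii), take a heavy path decomposition of the tree. Consider the heavy paths with exactly $\ell$ light edges above them. Let $D_\ell$ keep the entries of $A$ within each subtree rooted at the top of such a path, and be zero elsewhere. Then

$$A=\sum_\ell(D_\ell-D_{\ell+1}),$$

with $O(\log n)$ summands. By Lemma 3.8, Lemma 3.2(b) applies with $\beta=O(\alpha_0\log n)$.

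Each summand is a direct sum of chains, one for each heavy path. A block consists of a node and its light subtrees. The state spaces are the $L_{uv}$, and the maps are read from the local exchange matrices. The diagonal blocks are tame by Lemma 3.7(b). There is no submatrix $J_4-I$ by Lemma 3.7(a). Hence Lemma 3.4(b) applies.

Each element belongs to $O(\log n)$ chains. Its state or functional is moved to the top of each heavy path by a precomputed product of maps. The total time is $\tilde O(n)$.

For (iii), an upward and a downward pass find the port elements spanned by $B\setminus Z$. Contract these elements and $B\setminus Z$ in each piece. Every port remains a triangle, becomes a single element up to parallel copies, or becomes empty.

Next, repeatedly remove leaves that are home to no element of $Z$. Delete all elements outside $Z$ and the remaining ports. A node of degree two that is home to no element of $Z$ now has at most six elements. Merge adjacent such nodes, keeping only their outer ports. Each merge takes constant time and gives a regular piece with at most six elements. The resulting tree has size $O(|Z|)$. ∎

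## 4 A scaling algorithm for weighted matroid intersection

We first treat polynomially bounded objectives. General weights are handled in Section 4.3.

**Theorem 4.1.** *For matroids given as in Theorem 1.1 and an objective with entries bounded by $n^{O(1)}$, the algorithm `solve` returns an optimal pair and a certifying shift in $n^{1+o(1)}$ time.*

Fix a pair $\sigma=(B_1,B_2)$ and $\alpha$-faithful expansions of its two exchange matrices. A set $R$ is a *relaxed base* of $\mathcal M_i$ if there is a perfect matching between $R\setminus B_i$ and $B_i\setminus R$ whose edges lie in the supports of distinct terms. A *relaxed pair* $\tau=(R_1,R_2)$ consists of a relaxed base of each matroid. Its *gain* is $\Phi(\tau)-\Phi(\sigma)$. Its *support* is $(R_1\triangle B_1)\cup(R_2\triangle B_2)$.

A best relaxed pair can be found in the following network. There is a hub $o$, and there are nodes $v_e,e^1,e^2$ for each element $e$.

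- **Terms.** Each term for $\mathcal M_1$ is an arc of capacity one. Its tail is entered from $e^1$ for each column $e$ in its support. Its head leads to $f^1$ for each row $f$ in its support. The same is done for $\mathcal M_2$, with all arcs reversed. These arcs have cost zero.
- **Flips.** If $e\notin B_1$, add $v_e\to e^1$ with cost $-w_1(e)$. Otherwise add $e^1\to v_e$ with cost $w_1(e)$. If $e\notin B_2$, add $e^2\to v_e$ with cost $-w_2(e)$. Otherwise add $v_e\to e^2$ with cost $w_2(e)$. These arcs have capacity one.
- **Penalties.** Add uncapacitated arcs $o\to v_e$ with cost $c_1(e)$ and $v_e\to o$ with cost $c_2(e)$. If $e\in B_1\setminus B_2$, add a unit arc $v_e\to o$ with cost $-c_1(e)$. If $e\in B_2\setminus B_1$, add a unit arc $o\to v_e$ with cost $-c_2(e)$.

The flip arcs used by an integral circulation describe a relaxed pair. Conversely, the cheapest circulation describing a given relaxed pair has cost equal to minus its gain, and needs at most two units on any arc. The network has $O(\alpha n)$ arcs. It is rebuilt whenever $\sigma$ changes.

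The algorithm appears in Figure 1. It has an integer parameter $s\ge8$, fixed in Section 4.2. To *improve $\sigma$ on $Z$* is to call `solve` on the minors $\mathcal M_i[B_i,Z]$, with the indicated objective restricted to $Z$, and to substitute the result into $\sigma$.

```
solve(M1, M2, Φ)
  if n < 24αs²
    build Φ from zero, one entry at a time, keeping σ optimal
  else
    start with the zero objective and any pair σ
    for each bit of (2n+1)Φ, most significant first
      double the four vectors, add the new bits, and call refine
  return σ and a shift that certifies it for Φ

refine(Φ, σ)                               // gap(σ) ≤ 7n
  λ ← ⌊n/(24αs²)⌋
  Φ_λ ← Φ with each penalty capped at λ
  // step 1: nearly maximize Φ_λ
  while a best relaxed pair τ for Φ_λ has gain ≥ 8sλ
    cut τ into s pieces                    // Lemma 4.5
    improve σ for Φ_λ on the support of the best piece
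  // step 2: exactly maximize a nearby objective
  σ0 ← σ,  Ψ ← Φ_λ − dist(·, σ0)
  while a best relaxed pair τ for Ψ has positive gain
    improve σ for Ψ on the support of τ
  // step 3: repair
  restore the penalties in Ψ, keeping σ optimal    // Lemma 4.4
  apply to Φ a shift that certifies σ for Ψ        // gap(σ) ≤ 2n
```

Figure 1: The algorithm `solve` and its scaling step.

### 4.1 Correctness

The first lemma relates relaxed pairs to pairs.

**Lemma 4.2.** *Every pair is a relaxed pair. If $\tau$ is a relaxed pair with gain $G$, then there is a random pair $(B_1',B_2')$ with expected gain at least $G/\alpha$ and*

$$\mathbb E[\mathbf 1_{B_i'}]=x_i:=(1-1/\alpha)\mathbf 1_{B_i}+\mathbf 1_{R_i}/\alpha .$$

*In particular, the random pair makes only flips that $\tau$ makes.*

*Proof.* Write an expansion as $A=UV$, with one inner index for each term. If $A[X,Y]$ is nonsingular, the Cauchy–Binet formula gives a set $T$ of terms for which $U[X,T]$ and $V[T,Y]$ are nonsingular. Their supports contain perfect matchings. This proves the first claim.

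For any $S$, at least $|R_i\cap S|-|B_i\cap S|$ edges of the matching for $R_i$ join $S\setminus B_i$ to $B_i\setminus S$. They use distinct terms. Faithfulness and (2.1) give $x_i(S)\le r_i(S)$. Also $x_i(\mathcal N)=r_i(\mathcal N)$.

Let $z=(1-1/\alpha)\mathbf 1_{B_1\cap B_2}+\mathbf 1_{R_1\cap R_2}/\alpha$. Give each element $e$ two extra copies. The first is parallel to $e$ in $\mathcal M_1$ and is a coloop in $\mathcal M_2$. The second has the opposite roles. The vector $(z,\,x_1-z,\,x_2-z)$ satisfies the hypothesis of Lemma 2.1 for the extended matroids, so it is the mean of a random common independent set.

Projecting this set to each $\mathcal M_i$ gives independent sets $B_i'$ with means $x_i$. They are bases, because their expected sizes equal the ranks. Moreover $\Pr[e\in B_1'\cap B_2']\ge z(e)$. The bound on the gain now follows from (2.2). ∎

Two consequences will be used repeatedly. If $\Gamma$ is the best gain of a pair and $G$ is the best gain of a relaxed pair, then

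$$\Gamma\le G\le\alpha\Gamma. \tag{4.1}$$

Also, improving $\sigma$ on the support of any relaxed pair realizes at least a $1/\alpha$ fraction of that relaxed pair's gain.

**Lemma 4.3.** *Suppose a minimum cost circulation describes a pair $\tau$, and let $\pi$ be optimal integer potentials with $\pi(o)=0$. Then the shift $h(e)=-\pi(v_e)$ certifies $\tau$.*

*Proof.* The reduced cost of an arc $a\to b$ is its cost plus $\pi(a)-\pi(b)$. Shifting by $h$ absorbs the potentials $\pi(v_e)$ into the costs. Afterwards $o$ and all the $v_e$ have potential zero, so the circulation stays optimal when these nodes are identified.

The network then separates into independent parts. Each $R_i$ has maximum shifted weight among relaxed bases, and hence among bases. The uncapacitated arcs show that the shifted penalties are nonnegative. The penalty paid at each element is the least possible, which is zero. ∎

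By (4.1), Lemma 4.3 applies to the zero circulation whenever $\sigma$ is optimal. Next we show how to maintain optimality under a single change.

**Lemma 4.4.** *Let $\sigma$ be optimal, and change one weight $w_i(e)$. Among the best relaxed pairs for the new objective, let $\tau$ be closest to $\sigma$. Then $\tau$ is an optimal pair.*

*Consequently, one flow computation restores optimality after a weight is changed, and two suffice after a penalty is increased.*

*Proof.* Let $\tau$ have gain $G$. If $G=0$, then $\tau=\sigma$. Otherwise consider the random pair of Lemma 4.2. It flips $e$ in $\mathcal M_i$ with probability at most $1/\alpha$. When it does not, its gain is at most zero. So some outcome has gain at least $G$. That outcome makes only flips that $\tau$ makes, and by the choice of $\tau$ it equals $\tau$.

We find $\tau$ by maximizing $(2n+1)\Phi-\operatorname{dist}(\cdot,\sigma)$ over relaxed pairs. Increasing $c_1(e)$ by $\Delta$ turns $\Phi$ into

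$$\max\{\,\Phi-\Delta[e\in R_1],\ \ \Phi-\Delta[e\notin R_2]\,\}.$$

Each of these two objectives differs from $\Phi$ in one weight and a constant. We optimize both and keep the better pair. The case of $c_2(e)$ is symmetric. ∎

When the penalties are small, a relaxed pair can be cut into small pieces at little cost.

**Lemma 4.5.** *Suppose all penalties are at most $\lambda$. Given a relaxed pair with gain $G$ and its two matchings, one can find in linear time a relaxed pair with gain at least $G/s-4\lambda$ and support of size at most $2\lceil n/s\rceil$.*

*Proof.* The two matchings form paths and cycles on $\mathcal N$, with at most $n$ edges in all. List the edges component by component, in traversal order. Cut the list into $s$ consecutive groups of at most $\lceil n/s\rceil$ edges. Each group defines a relaxed pair.

At most $2s$ elements meet two different groups. By (2.2), separating the two flips of such an element changes the total gain by at most $c_1(e)+c_2(e)\le2\lambda$. The gains of the groups therefore sum to at least $G-4s\lambda$. ∎

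**Lemma 4.6.** *Given a pair with gap at most $7n$, `refine` produces a pair and a shift with gap at most $2n$. It makes $O(\alpha s^2\log n)$ flow computations and $O(\alpha s\log n)$ recursive calls, each on at most $4n/s$ elements.*

*Proof.* Let $U$ be the sum of the maximum base weights for $w_1$ and $w_2$. On pairs, $\Phi\le\Phi_\lambda\le U$. Initially $\Phi_\lambda(\sigma)\ge U-7n$.

*Step 1.* If $G\ge8s\lambda$, the best piece has gain at least $G/(2s)$. The recursive call then gains at least $\Gamma/(2\alpha s)$. Since $\Gamma$ is an integer that starts at most $7n$, there are $O(\alpha s\log n)$ iterations. At the end, the best remaining gain $\Gamma_0$ of a pair is less than $8s\lambda$.

*Step 2.* Throughout this step $\Psi(\sigma)\ge\Psi(\sigma_0)$. Hence

$$\operatorname{dist}(\sigma,\sigma_0)\le\Phi_\lambda(\sigma)-\Phi_\lambda(\sigma_0)\le\Gamma_0 .$$

In particular, no pair improves on $\Phi_\lambda(\sigma)$ by more than $\Gamma_0$. By (4.1), $\Phi_\lambda(\tau)-\Phi_\lambda(\sigma)\le\alpha\Gamma_0$. Since $\Psi(\tau)\ge\Psi(\sigma)$, it follows that $\operatorname{dist}(\tau,\sigma_0)\le(\alpha+1)\Gamma_0$. Therefore

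$$\operatorname{dist}(\tau,\sigma)\le(\alpha+2)\Gamma_0\le24\alpha s\lambda\le n/s .$$

So the whole support of $\tau$ is small enough to recurse on. Each iteration realizes a $1/\alpha$ fraction of the best gain for $\Psi$. After $O(\alpha\log n)$ iterations, $\sigma$ maximizes $\Psi$.

*Step 3.* We still have $\Phi_\lambda(\sigma)\ge U-7n$, so $\sigma$ pays at most $7n$ in penalties. In particular, it pays at most $7n/\lambda=O(\alpha s^2)$ of the penalties that were lowered to $\lambda$. Restoring all the other penalties leaves $\sigma$ optimal, because it only lowers the values of other pairs. We restore the remaining ones by Lemma 4.4.

Now $\sigma$ maximizes $\Phi-\operatorname{dist}(\cdot,\sigma_0)$, and Lemma 4.3 gives a certifying shift. Under this shift $\sigma$ pays no penalty. Removing the distance term changes each weight by one, so each $B_i$ is within $n$ of the maximum base weight. The gap for $\Phi$ is at most $2n$. ∎

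*Proof of correctness in Theorem 4.1.* We use induction on $n$. The base case follows from Lemma 4.4. Otherwise, we may assume that the weights are nonnegative, since adding a constant to $w_i$ affects all pairs equally.

The zero objective has gap zero. Doubling a gap of at most $2n$ gives at most $4n$. The new bits add at most $n$ for each of $w_1$ and $w_2$, and at most $n$ for the penalties. So Lemma 4.6 applies at every scale.

At the end, $\sigma$ is within $2n$ of the optimum of $(2n+1)\Phi$, and hence is optimal. Lemma 4.3 supplies the shift. ∎

### 4.2 Efficiency

Let $N$ be the size of the original ground set. Throughout the recursion, fix $\alpha=\operatorname{polylog}(N)$ as in Theorem 3.1, and let $s=2^{\lceil\sqrt{\log N}\rceil+3}$. The recursion has depth $O(\sqrt{\log N})$.

Shifts preserve $c_1+c_2$ and $w_i-c_i$. The entries of the objective therefore grow by a factor $O(N)$ per level of recursion, and always have $O(\log^2N)$ bits.

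By Lemma 4.6, Theorem 3.1 and Lemma 2.2, a call on $n$ elements takes $nN^{o(1)}$ time outside its recursive calls. This includes the base case, which makes $O(\alpha s^2)$ flow computations. The recursive calls have total size $n\operatorname{polylog}(N)$. Summed over all levels, the size of all calls is

$$N(\log N)^{O(\sqrt{\log N})}=N^{1+o(1)}.$$

This completes the proof of Theorem 4.1. ∎

### 4.3 Reducing the dependency on $W$

*Proof of Theorem 1.1.* We add an outer loop that reveals the objective one bit at a time and maintains a certified pair. After doubling and adding a bit, the gap is at most $3n$.

Let $\theta_0<\theta_1<\cdots$ be the values of $w_i$, and let $\mathcal N_j=\{e:w_i(e)\ge\theta_j\}$. By the greedy algorithm, the contribution of $w_i$ to the gap is

$$\sum_{j\ge1}(\theta_j-\theta_{j-1})\bigl(r_i(\mathcal N_j)-|B_i\cap\mathcal N_j|\bigr).$$

Thus the gap is a sum of nonnegative integers multiplied by coefficients, where each coefficient is a penalty or a difference $\theta_j-\theta_{j-1}$.

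Cap every coefficient at $3n+1$, and translate the smallest weights to zero. This defines an objective $\bar\Phi$ with entries $O(n^2)$. Apply Theorem 4.1 to it, obtaining a pair $\sigma$ and a shift $h$.

Before the shift, the gap of $\sigma$ for $\bar\Phi$ is at most that of the previous pair, and so is at most $3n$. Hence every coefficient that was lowered multiplies zero at $\sigma$. It follows that $\sigma$ has gap zero for $\Phi-\bar\Phi$. It also has gap zero for $\bar\Phi$ shifted by $h$. Adding the two objectives shows that $h$ certifies $\sigma$ for $\Phi$.

There are $O(\log(2W))$ scales, and each takes $n^{1+o(1)}$ time. ∎

### 4.4 Low-rank perturbations

Perturbed frame matroids need not have tame exchange matrices. We instead solve the unperturbed problem, and then reach the perturbed one by changing $O(t)$ weights.

**Lemma 4.7.** *Suppose each matroid, or its dual, is represented by a matrix of full row rank that is a frame matrix plus a factored matrix of rank $O(t)$. Given a certified pair, one can change one weight and compute a new certified pair in $\tilde O(nt^3)$ time.*

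*Proof.* Lemmas 4.2–4.4 hold for every $\alpha$. We use the expansion with one term for each nonzero entry, so that the terms are the arcs of the usual exchange graph. We do not build this graph explicitly.

The certificate gives feasible potentials: $\pi(e^1)=-w_1(e)$, $\pi(e^2)=w_2(e)$, and zero at $o$ and all $v_e$. After the change, at most one arc has negative reduced cost, say $-\Delta$, and this arc has capacity one.

The relaxed pair of Lemma 4.4 is therefore $\sigma$ itself, or is given by a shortest cycle through this arc, with ties broken by the number of flips. One run of Dijkstra's algorithm from the head of the arc finds it. Adding the distances, capped at $\Delta$, to $\pi$ gives optimal potentials for Lemma 4.3. It remains to implement Dijkstra's algorithm.

Let $G$ be the representation and $G_B$ its submatrix on the current base. The frame part of $G_B$ has corank $O(t)$. Replace $O(t)$ of its columns by unit vectors to obtain a nonsingular frame matrix $F_0$. Systems in $F_0$ or its transpose can be solved in linear time. By the Woodbury formula,

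$$G_B^{-1}G=F_0^{-1}F+E,$$

where $F$ is the frame part of $G$, and $E$ has rank $O(t)$ and can be factored in $O(nt^2)$ time.

Order the rows so that the heavy paths and cycles of $F_0$ are contiguous. By Section 3.2, after scaling the rows, each column of $F_0^{-1}F$ is piecewise constant with $O(\log n)$ pieces. Split these pieces into dyadic intervals.

This partitions the exchange matrix into submatrices, one for each dyadic interval, with $\tilde O(n)$ rows and columns in total. Within each submatrix, the entries are inner products $\langle a_y,b_x\rangle$ of explicit vectors of dimension $O(t)$. This description is symmetric, so it also applies to dual matroids.

In each submatrix, Dijkstra's algorithm needs the best arc from a settled tail $y$ to an unsettled head $x$. The key of such an arc is the sum of a key of $y$ and a key of $x$. Maintain the greedy basis, in increasing order of key, of the settled vectors $a_y$. Do the same for the unsettled vectors $b_x$.

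Every vector is spanned by greedy basis vectors whose keys are no larger. So if $\langle a_y,b_x\rangle\ne0$, then two basis vectors have a nonzero inner product and no larger total key. It suffices to compare these $O(t^2)$ candidates.

A balanced search tree that stores a greedy basis at each node supports insertions and deletions in $O(t^3\log n)$ time. A heap selects the best candidate among the submatrices. The total time is $\tilde O(nt^3)$. ∎

*Proof of Theorem 1.2.* First compute a certified pair for the unperturbed matroids, as in Section 4.3. Let $L$ exceed twice the sum of the absolute values of all entries of the shifted objective.

Suppose $\mathcal M_i$ is represented by $F+PQ$. Consider the matroid of

$$\begin{pmatrix}F&I&P&0\\ Q&0&-I&I\end{pmatrix},$$

and call its four groups of columns $\mathcal N,H,C,D$. Contracting $D$ and restricting to $\mathcal N$ gives $F$. Contracting $C$ and restricting to $\mathcal N$ gives $F+PQ$. The new elements have zero penalties, and they are loops of weight zero in the other matroid.

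Give the elements of $D$, $H$ and $C$ the weights $L$, $-L$ and $-2L$, respectively. Extend $B_i$ by all of $D$ and by enough elements of $H$ to form a base. The result is a greedy base, so the pair is still certified.

Now use Lemma 4.7 to change the weights on $C$ to $L$ and the weights on $D$ to $-L$, one at a time. By the choice of $L$, the base in an optimal pair contains $C$ and as few elements of $D\cup H$ as possible. The intersections of such bases with $\mathcal N$ are exactly the bases of $F+PQ$.

If $\mathcal M_i$ is a dual, use the dual of the extended matroid, the complementary base, and the negated auxiliary weights. After both matroids have been treated, the restriction of the pair to $\mathcal N$ is optimal for the original problem. We have used at most $4t$ updates, which take $\tilde O(nt^4)$ time. ∎
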